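# The Limits of Weighted Random Projection Ensembles for Continuous EDA: Ensemble Size up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection ensembles allow an estimation of distribution algorithm (EDA) to search in $d$ dimensions while it models only $M$ subspaces of dimension $k$. Plain averaging of these models gives a nearly spherical search distribution. Kabán, Bootkrajang, and Durrant suggested that a weighted combination might cope with ill-conditioned problems. This paper determines how far that idea can be taken. We allow each subspace an arbitrary covariance, chosen with full knowledge of the problem, and ask how many Gaussian projections are needed to assemble a given covariance $\Sigma$ of trace one with probability at least $1/2$. For every $k<d$ and every $\Sigma$, the answer is

$$\log M=2\int_0^\infty\Big(\sqrt{d-k+1+u^2}-\mathrm{Tr}\sqrt{\Sigma+u^2\Sigma^2}\Big)_+du+O(\log d),$$

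with an absolute constant in the error term. For a randomly oriented target, no ensemble chosen independently of the orientation saves more than a factor polynomial in $d$. The formula extends to reaching any prescribed condition number. On the randomly rotated ellipse of fixed condition number, with $k=o(d)$, any constant-factor improvement in conditioning takes exponentially many projections. The main tool is a two-sided nonasymptotic estimate, valid for every spectrum, of the probability that a random subspace meets a quadratic cone.

**Keywords**

Estimation of distribution algorithms, random projections, ill-conditioning, lower bounds, random matrix theory

## 1 Introduction

A Gaussian estimation of distribution algorithm (EDA) adapts to a problem through the covariance of its search distribution. In high dimensions this matrix is costly to estimate and to sample from, so practical methods restrict it, for instance to a block-diagonal form (Dong et al., 2013). Kabán et al. (2016) took a different route. Their algorithm fits a Gaussian to each of $M$ random projections (RPs) of the selected points, samples in each $k$-dimensional subspace, and averages the samples. Building on Marzetta et al. (2011), they showed that the resulting covariance concentrates around a combination of the sample covariance and a multiple of the identity. Sanyang and Kabán (2019) later varied this combination by using heavy-tailed projections.

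For small $k$ the spherical part dominates, and ill-conditioned problems are difficult. Kabán et al. (2016, Section 4.2) expected such problems to require $k$ close to $d$, and mentioned weighted averaging as a possible remedy. Our aim is to settle what weighting can achieve. To cover all weighting rules at once, we study the set of all covariances that can be assembled from the given subspaces.

This set is a convex cone, and the closest earlier work on it comes from semidefinite programming. Song and Parrilo (2023) proved that when $k=o(d)$, exponentially many subspaces are needed for it to approximate the whole positive semi-definite (p.s.d.) cone in mean width. Their bound is one-sided, and it does not say which covariances are expensive. We obtain the cost of each individual covariance, with upper and lower bounds that agree up to a factor polynomial in $d$.

The analysis leads to a tail probability of the largest eigenvalue of $RBR^T$, where $R$ is Gaussian and $B$ is indefinite. The exponential rate of such tails was derived by Maillard (2021) and proved by Husson and McKenna (2023). They treat the limit in which $k$ is proportional to $d$ and the spectrum of $B$ converges without outliers, and they determine the probability up to a factor $e^{o(d)}$. In our problem $B$ is a separating hyperplane, whose spectrum we do not control. We therefore prove an estimate that holds for all $k<d$ and all spectra, and is accurate to a factor $d^{O(1)}$.

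Section 2 describes the difficulty caused by ill-conditioning. Section 3 defines weighted ensembles and gives the main result with its analysis. Section 4 applies it to quadratic test functions, and Section 5 lists open questions. The longest proof is in the Appendix.

## 2 The Difficulty of Modelling Ill-Conditioned Problems

Consider the fitness function $f(x)=(x-x^*)^TH(x-x^*)$ with $H\succ0$. Sampling it with covariance $S\succ0$ is equivalent, after a change of variables, to sampling a quadratic with matrix $S^{1/2}HS^{1/2}$ isotropically. The search thus faces the condition number

$$\mathrm{cond}(S,H)=\frac{\lambda_{\max}(H^{1/2}SH^{1/2})}{\lambda_{\min}(H^{1/2}SH^{1/2})},$$

which equals one exactly when $S$ is a multiple of $H^{-1}$. Isotropic search can be slowed down in proportion to the condition number (Jägersküpper, 2006).

Let $\hat\Sigma$ be the sample covariance of the selected points. With Gaussian projections and $M\to\infty$, plain averaging gives a covariance proportional to

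$$(k+1)\hat\Sigma+\mathrm{Tr}(\hat\Sigma)I_d \tag{1}$$

(Kabán et al., 2016, Lemma 2). The eigenvalues of this matrix differ by a factor of at most $k+2$. Hence it reduces the condition number by at most that factor, however good $\hat\Sigma$ is.

Weights remove this ceiling in two ways. They can favour the useful directions within each subspace, which pays more as $k$ grows. They can also favour the subspaces that happen to be well placed, which pays more as $M$ grows. The next section finds the exchange rate between these two resources.

## 3 Approach to the Limits of Weighted Ensembles

Throughout, $1\le k<d$, logarithms are natural, and

$$m=d-k+1 .$$

We write $a\gtrsim b$ if $a\ge d^{-C}b$ for an absolute constant $C$. Since $d\ge2$, this notation also absorbs numerical factors. The absolute moments of a standard normal variable satisfy the Stirling bound

$$\gamma_n:=\frac{2^{n/2}\,\Gamma(\frac{n+1}2)}{\sqrt\pi}\le\sqrt2\,(n/e)^{n/2},\qquad n\ge0, \tag{2}$$

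where $0^0=1$.

### 3.1 Weighted Search Operators

Let $R_1,\dots,R_M\in\mathbb R^{k\times d}$ have row spaces $V_1,\dots,V_M$. A *weighted ensemble* creates an individual around the current mean $\mu$ as follows:

1. Choose p.s.d. matrices $W_1,\dots,W_M\in\mathbb R^{k\times k}$.
2. Sample $y_i\sim\mathcal N(0,W_i)$ independently.
3. Return $\mu+\sum_iR_i^Ty_i$.

The choice in step 1 may depend on all the projections, on the history of the run, and on the fitness function itself. Scalar weighting is the case $W_i=w_iR_i\hat\Sigma R_i^T$. If the matrices $R_i\hat\Sigma R_i^T$ are nonsingular, every choice of the $W_i$ can be realised by applying $k\times k$ weight matrices to the original samples. The attainable covariances form the closed convex cone

$$\mathcal K=\Big\{\sum_{i=1}^MR_i^TW_iR_i:\ W_i\succeq0\Big\}.$$

Its members of trace one are the convex combinations of matrices $vv^T$, where $v$ is a unit vector in some $V_i$.

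For a p.s.d. matrix $\Sigma$ of trace one, with eigenvalues $\sigma_1,\dots,\sigma_d$, define

$$\Lambda_k(\Sigma)=2\int_0^\infty\Big(\sqrt{m+u^2}-\sum_{i=1}^d\sqrt{\sigma_i+u^2\sigma_i^2}\Big)_+du\ \in[0,\infty]. \tag{3}$$

For other nonzero p.s.d. matrices we first divide by the trace. An approximation to the ideal covariance is usually enough, so we state the main result for a set of acceptable covariances.

**THEOREM 1 (ENSEMBLE SIZE):** *Let $\mathcal T$ be a nonempty compact convex set of $d\times d$ p.s.d. matrices of trace one, and let $\Lambda=\inf_{\Sigma\in\mathcal T}\Lambda_k(\Sigma)$.*

*(a) Let $R_1,\dots,R_M$ be arbitrary $k\times d$ matrices, fixed or random, and let $U$ be an independent, uniformly random orthogonal matrix. Then*

$$\Pr\{\mathcal K\cap U\mathcal TU^T\ne\emptyset\}\le20\,d^{3/2}Me^{-\Lambda}.$$

*(b) Let the $R_i$ be independent Gaussian or Haar random projections. Then the bound in (a) also holds with $U=I_d$, and for an absolute constant $c_0$,*

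$$\Pr\{\mathcal K\cap\mathcal T=\emptyset\}\le d^{c_0}e^{\Lambda}/M .$$

Let $M^*$ be the least number of Gaussian projections for which $\mathcal K$ meets $\mathcal T$ with probability at least $1/2$. The theorem gives

$$\log M^*=\Lambda+O(\log d),$$

and $M^*$ is infinite exactly when $\Lambda$ is. The error term does not depend on the conditioning of the target. Taking $\mathcal T=\{\Sigma\}$ gives the formula in the abstract.

Part (a) applies to sparse, binary, heavy-tailed, and hand-designed ensembles. It covers a whole run if $M$ counts all the projections drawn during it. It also covers block-diagonal models with learned blocks of size at most $k$, by taking all $\binom dk$ coordinate subspaces. Part (b) is an existence statement: its weights are matrices, and they are computed from the target.

### 3.2 Analysis of the Attainable Covariances

We begin with a variational form of the exponent. For $Q\succ0$ and $t>0$, put

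$$J(Q,t)=\frac m2\log(1+1/t)-\frac12\log\det(I_d+Q^{-1}).$$

**LEMMA 1:** *Let $\Sigma\succeq0$ have trace one.*

*(i) $\Lambda_k(\Sigma)=\sup_{Q\succ0}J(Q,\mathrm{Tr}(Q\Sigma))$.*

*(ii) $\Lambda_k(\Sigma)\ge(\sqrt m-\mathrm{Tr}\,\Sigma^{1/2})_+^2$, and $\Lambda_k(\Sigma)=0$ if $(\mathrm{Tr}\,\Sigma^{1/2})^2\ge m$.*

*(iii) If $\Sigma\succ0$ has condition number at most $\kappa$, then $\Lambda_1(\Sigma)=-\frac12\log\det(d\Sigma)$, and for $k\ge2$,*

$$0\le\Lambda_1(\Sigma)-\Lambda_k(\Sigma)\le\frac{k-1}2\log\frac{ed\kappa}{k-1}.$$

**PROOF:** Let $\Phi(w)=\sum_{\sigma_i>0}\sqrt{\sigma_i+w\sigma_i^2}$. By Cauchy–Schwarz,

$$(\Phi^2)'(w)=\Phi(w)\sum_{\sigma_i>0}\frac{\sigma_i^2}{\sqrt{\sigma_i+w\sigma_i^2}}\ge1 .$$

So $m+w-\Phi(w)^2$ is nonincreasing, and once the bracket in Eq. (3) is nonpositive it stays so. This gives the second claim of (ii). The first follows because the bracket is at least $\sqrt m-\mathrm{Tr}\,\Sigma^{1/2}-u$.

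For (i), define for $u\ge0$

$$\omega(u)=\inf_{q>0}\Big[\tfrac12\log(1+1/q)+2u^2q\Big]=\operatorname{arsinh}u+u\sqrt{1+u^2}-u^2 .$$

Then $\omega'(u)=2(\sqrt{1+u^2}-u)$, and the sign pattern just found gives

$$\Lambda_k(\Sigma)=\sup_{c\ge0}\Big[m\,\omega(c/\sqrt m)-\sum_i\omega(c\sqrt{\sigma_i})\Big]. \tag{4}$$

Every $q>0$ is the minimiser in $\omega(u)$ for some $u$. Hence

$$\tfrac m2\log(1+1/t)=\max_{c\ge0}\,[m\,\omega(c/\sqrt m)-2c^2t].$$

Also,

$$\inf_{Q\succ0}\Big[\tfrac12\log\det(I_d+Q^{-1})+2c^2\mathrm{Tr}(Q\Sigma)\Big]=\sum_i\omega(c\sqrt{\sigma_i}).$$

Indeed, $\log(1+1/q)$ is convex, so replacing $Q$ by its diagonal in an eigenbasis of $\Sigma$ does not increase the objective. Exchanging the suprema over $Q$ and $c$ proves (i).

For (iii), Eq. (3) is nonincreasing in $k$. When $k=1$, Cauchy–Schwarz gives $\Phi(w)^2\le d+w$, so the supremum in Eq. (4) is the limit as $c\to\infty$. The value of $\Lambda_1$ follows from $\omega(u)=\log(2u)+\frac12+o(1)$. Finally, take $Q=q(d\Sigma)^{-1}$ in (i). Since $d\sigma_i\ge1/\kappa$,

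$$\Lambda_k\ge\Lambda_1+\frac{k-1}2\log q-\frac12\sum_i\log\Big(1+\frac q{d\sigma_i}\Big)\ge\Lambda_1+\frac{k-1}2\log q-\frac{qd\kappa}2 .$$

Choose $q=(k-1)/(d\kappa)$. ■

#### 3.2.1 A Single Random Projection

A covariance lies outside $\mathcal K$ when some quadratic form has positive mean under that covariance and is nonpositive on every $V_i$. We therefore need the probability that one random subspace rules out a given form.

**THEOREM 2 (RANDOM SUBSPACES AND QUADRATIC CONES):** *Let $B$ be a symmetric $d\times d$ matrix with $\lambda_{\max}(B)>0$. Let $p(s)=\det(sI_d-B)$, and put*

$$L_k(B)=\frac12\sup_{\lambda_{\max}(B)<s\le s'}\log\frac{p(s)/s^m}{p(s')/s'^m}.$$

*If $R$ is a $k\times d$ matrix with i.i.d. standard normal entries, then*

$$e^{-L_k(B)}\lesssim\Pr\{\lambda_{\max}(RBR^T)\ge0\}\le8\sqrt d\,e^{-L_k(B)} .$$

The event says that the row space of $R$ contains a unit vector $v$ with $v^TBv\ge0$. So the same bounds hold for Haar projections. To relate $L_k$ to $J$, take $\lambda_{\max}(B)<s<s'$ and set

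$$Q=\frac{sI_d-B}{s'-s},\qquad t=\frac s{s'-s}.\qquad\text{Then}\quad J(Q,t)=\frac12\log\frac{p(s)/s^m}{p(s')/s'^m}. \tag{5}$$

For unit $v$, the conditions $v^TBv\ge0$ and $v^TQv\le t$ are equivalent. Hence the upper bound in Theorem 2 follows from the next lemma. The lower bound is proved in the Appendix.

**LEMMA 2:** *Let $Q\succ0$ and $t>0$. A uniformly random $k$-dimensional subspace contains a unit vector $v$ with $v^TQv\le t$ with probability at most $8\sqrt d\,e^{-J(Q,t)}$.*

**PROOF:** We use the following comparison result through exponential moments, a device for obtaining sharp exponents that we take from Stojnic (2016; 2026).

**LEMMA 3** (Gordon, 1988): *Let $\mathcal S$ be a nonempty compact subset of the unit sphere in $\mathbb R^d$. Let $A\in\mathbb R^{n\times d}$, $g\in\mathbb R^d$, $h\in\mathbb R^n$, and $g_0\in\mathbb R$ have independent standard normal entries. Then $\min_{v\in\mathcal S}\|Av\|+g_0$ stochastically dominates $\|h\|-\max_{v\in\mathcal S}g^Tv$.*

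Take $n=d-k=m-1$, and realise the random subspace as $\ker A$. Let $\mathcal S$ be the set of unit vectors with $v^TQv\le t$, which we may assume nonempty. For $c>0$, Lemma 3 gives

$$e^{c^2/2}\Pr\{\ker A\cap\mathcal S\ne\emptyset\}\le\mathrm E\big[e^{-c\|h\|}\big]\ \mathrm E\big[e^{c\max_{\mathcal S}g^Tv}\big]. \tag{6}$$

Choose $c^2=n/(t(1+t))$. For the first factor, insert $r^2/2\ge ctr-c^2t^2/2$ into the density of $\|h\|$. The duplication formula for $\Gamma$ and Eq. (2) give

$$\mathrm E\big[e^{-c\|h\|}\big]\le\frac{\gamma_n\,e^{c^2t^2/2}}{(c(1+t))^n}\le\sqrt2\,e^{-c^2t/2}(1+1/t)^{-n/2}. \tag{7}$$

For the second factor, let $\rho^2=g^T(I_d+Q)^{-1}g$ and $a=c\sqrt{1+t}=\sqrt{n/t}$. By Cauchy–Schwarz, $c\,g^Tv\le a\rho$ on $\mathcal S$. Write $2a\rho=a^2+\rho^2-(\rho-a)^2$ and absorb $e^{\rho^2/2}$ into the Gaussian density. This yields

$$\mathrm E[e^{a\rho}]=e^{c^2(1+t)/2}\det(I_d+Q^{-1})^{1/2}D,\qquad D=\mathrm E\big[e^{-(\|Q^{-1/2}g\|-a)^2/2}\big]. \tag{8}$$

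The variable $\log\|g\|$ has density at most $\sqrt{d/\pi}$, and it is independent of $g/\|g\|$. So the density of $\|Q^{-1/2}g\|$ at $r$ is at most $\sqrt{d/\pi}/r$. Splitting at $r=a/2$,

$$D\le e^{-a^2/8}+2\sqrt{2d}/a\le4\sqrt d/a\le4\sqrt{dt}.$$

Together with $D\le1$, this gives $D\le4\sqrt{2d}\,(1+1/t)^{-1/2}$. On substituting Eqs. (7) and (8) into Eq. (6), the exponentials in $c^2$ cancel and the claim follows. ■

#### 3.2.2 From One Projection to the Ensemble

**PROOF OF THEOREM 1(a):** Condition on the $R_i$, and enlarge each $V_i$ to dimension $k$ if necessary. Apply the rotation to the subspaces instead of the target. Each $V_i$ is then uniformly distributed, which is all that we use. This also covers the first claim of (b).

Let $\mathcal A$ be the event that $\mathcal K$ meets $\mathcal T$, and assume $\Pr\{\mathcal A\}>0$. On $\mathcal A$, let $S$ be the element of $\mathcal K\cap\mathcal T$ of least Frobenius norm. By convexity, $\bar S=\mathrm E[S\mid\mathcal A]$ belongs to $\mathcal T$.

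Fix $Q\succ0$, and put $t=\mathrm{Tr}(Q\bar S)$ and $t'=(1+1/d)t$. By Markov's inequality,

$$\Pr\{\mathrm{Tr}(QS)\le t'\mid\mathcal A\}\ge\frac1{d+1}.$$

When $\mathrm{Tr}(QS)\le t'$, some $V_i$ contains a unit vector with $v^TQv\le t'$. Moreover, $J(Q,t')\ge J(Q,t)-\frac12$. Lemma 2 and a union bound give

$$\Pr\{\mathcal A\}\le8\sqrt{ed}\,(d+1)Me^{-J(Q,t)}\le20\,d^{3/2}Me^{-J(Q,t)} .$$

By Lemma 1(i), the supremum of $J(Q,t)$ over $Q$ is $\Lambda_k(\bar S)\ge\Lambda$. ■

The remaining part uses the argument of Calafiore and Campi (2005) for convex programs with sampled constraints. Hayakawa et al. (2023) proved a related principle for convex hulls of random points.

**PROOF OF THEOREM 1(b):** It suffices to bound $\Pr\{\Sigma\notin\mathcal K\}$ for each $\Sigma\in\mathcal T$ with $\Lambda_k(\Sigma)<\infty$. Draw one more projection $R_{M+1}$. For $\mathcal I\subseteq[M+1]=\{1,\dots,M+1\}$, define

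$$\mathrm{val}(\mathcal I)=\min\{\|B\|_F:\ B=B^T,\ \mathrm{Tr}(B\Sigma)=1,\ R_iBR_i^T\preceq0\ \text{ for all } i\in\mathcal I\}.$$

The value is $\infty$ if the program is infeasible. Otherwise the minimiser is unique. Call $i$ *essential* if $\mathrm{val}([M+1]\setminus\{i\})<\mathrm{val}([M+1])$.

There are at most $d(d+1)/2$ essential indices. To see this, suppose there is at least one, and let $r$ be the largest value obtained by deleting an essential index. The convex sets

$$\{B=B^T:\ \mathrm{Tr}(B\Sigma)=1,\ \|B\|_F\le r,\ R_iBR_i^T\preceq0\},\qquad i\in[M+1],$$

have empty intersection. They lie in an affine space of dimension $d(d+1)/2-1$. By Helly's theorem, a subfamily of at most $d(d+1)/2$ of them has empty intersection, and it must include every essential index. By symmetry,

$$\Pr\{M+1\text{ is essential}\}\le\frac{d(d+1)}{2(M+1)} . \tag{9}$$

Now condition on $R_1,\dots,R_M$, and suppose $\Sigma\notin\mathcal K$. By separation, the program for $[M]$ is feasible. Let $B^*$ be its minimiser, and put $B=B^*-\frac12I_d$. Then $\mathrm{Tr}(B\Sigma)>0$, so $B$ has a positive eigenvalue. Every pair $(Q,t)$ in Eq. (5) satisfies $\mathrm{Tr}(Q\Sigma)\le t$. As $J$ decreases in $t$, Lemma 1(i) gives $L_k(B)\le\Lambda_k(\Sigma)$.

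By Theorem 2, with probability $\gtrsim e^{-\Lambda_k(\Sigma)}$ the subspace $V_{M+1}$ contains a unit vector with $v^TB^*v\ge\frac12$. In that case $B^*$ violates the new constraint, and $M+1$ is essential by uniqueness of the minimiser. Hence

$$\Pr\{M+1\text{ is essential}\}\gtrsim e^{-\Lambda_k(\Sigma)}\Pr\{\Sigma\notin\mathcal K\}.$$

Comparison with Eq. (9) completes the proof. ■

## 4 Consequences for Quadratic Test Functions

### 4.1 The Cost of a Prescribed Condition Number

Let $H\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_d$, and let $K\ge1$. The matrices $S$ of trace one with $\mathrm{cond}(S,H)\le K$ form a compact convex set $\mathcal T_K$, so Theorem 1 applies. Its exponent can be found by a search over one parameter.

**COROLLARY 1:** *For $\theta>0$, let $\Sigma_\theta$ have the eigenvectors of $H$ and the eigenvalues $s_i=\mathrm{median}(1/\lambda_i,\ \theta,\ K/\lambda_i)$. Then the exponent of $\mathcal T_K$ is $\Lambda=\inf_{\theta>0}\Lambda_k(\Sigma_\theta)$.*

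**PROOF:** Each $\Sigma_\theta$ belongs to $\mathcal T_K$ after normalisation. Conversely, scale a member $S$ of $\mathcal T_K$ so that $H^{-1}\preceq S\preceq KH^{-1}$. In an eigenbasis of $H$ we then have $1/\lambda_i\le S_{ii}\le K/\lambda_i$. Choose $\theta$ with $\sum_is_i=\mathrm{Tr}\,S$.

If $s_i>\theta$ then $S_{ii}\ge s_i$, and if $s_i<\theta$ then $S_{ii}\le s_i$. So every differentiable concave function $\phi$ satisfies

$$\mathrm{Tr}\,\phi(S)\le\sum_i\phi(S_{ii})\le\sum_i\big[\phi(s_i)+\phi'(\theta)(S_{ii}-s_i)\big]=\mathrm{Tr}\,\phi(\Sigma_\theta).$$

The function $\sigma\mapsto\sqrt{\sigma(1+u^2\sigma)}$ is concave, so Eq. (3) gives $\Lambda_k(S)\ge\Lambda_k(\Sigma_\theta)$. ■

### 4.2 The Rotated Ellipse

The ellipse has eigenvalues $\lambda_i=\kappa^{(i-1)/(d-1)}$ and a uniformly random orientation. Kabán et al. (2016) experimented with $\kappa=10$.

**COROLLARY 2:** *Fix $1\le K<\kappa$, and let $d\to\infty$ with $k=o(d)$.*

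*(i) There is a constant $c=c(\kappa,K)>0$ such that, for large $d$, any $M$ projections chosen independently of the orientation admit weights with $\mathrm{cond}(S,H)\le K$ with probability at most $Me^{-cd}$.*

*(ii) For $K=1$ and Gaussian projections, with $a=\frac12\log\kappa$,*

$$\frac{\log M^*}d\longrightarrow\frac12\log\frac{\sinh a}a .$$

**PROOF:** Each $\Sigma_\theta$ has condition number at most $\kappa$. By Lemma 1(iii), $\Lambda_k(\Sigma_\theta)=\Lambda_1(\Sigma_\theta)-o(d)$ uniformly in $\theta$.

Choose $\epsilon>0$ with $\rho:=\kappa^{1-2\epsilon}/K>1$. At least $\epsilon(d-1)$ eigenvalues of $\Sigma_\theta$ are at least $\kappa^{-\epsilon}$, and at least $\epsilon(d-1)$ are at most $K\kappa^{\epsilon-1}$. Rescale the eigenvalues to numbers $\tilde s_i$ with mean one. Then one of these two groups lies outside $(\rho^{-1/2},\rho^{1/2})$, so

$$2\Lambda_1(\Sigma_\theta)=\sum_i(\tilde s_i-1-\log\tilde s_i)=\Omega(d)$$

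uniformly in $\theta$. Theorem 1(a) and Corollary 1 give (i).

For (ii), $2\Lambda_1(H^{-1})/d$ is the logarithm of the ratio between the arithmetic and geometric means of the numbers $1/\lambda_i$. This ratio tends to $\sinh(a)/a$. ■

For example, take $d=1{,}000$, $k=3$, and $\kappa=10$. Lemma 1(iii) places $\Lambda_3(H^{-1})$ between 96 and 107. By Theorem 1(a), matching this mild ellipse exactly with probability $1/2$ takes more than $10^{35}$ projections.

### 4.3 Guidelines for Choosing the Parameters

- **Weights can remove a few stiff directions.** Suppose $H$ has $d-r$ eigenvalues equal to one and $r\le k-1$ eigenvalues equal to $\kappa>1$. The normalised inverse satisfies $(\mathrm{Tr}\,\Sigma^{1/2})^2\ge d-r\ge m$, so its exponent is zero. Polynomially many projections with matrix weights then attain condition number one, for any $\kappa$. For $r\ge1$, the plain average in Eq. (1) leaves a condition number of at least $\kappa/(k+2)$.

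- **Matching a spread-out spectrum calls for $k$ proportional to $d$.** For the normalised inverse of the ellipse, $(\mathrm{Tr}\,\Sigma^{1/2})^2/d\to\tanh(b)/b$ with $b=\frac14\log\kappa$. By Lemma 1(ii), $M^*$ is polynomial if $k/d$ converges to a value above $1-\tanh(b)/b$, and exponential if it converges to a value below. This critical fraction is about $0.098$ for $\kappa=10$ and $0.711$ for $\kappa=10^6$.

- **Changing the projection distribution has a limited effect.** For a randomly oriented problem, it reduces the required ensemble size by at most a polynomial factor.

## 5 Outlook and Future Work

We have determined, up to a factor polynomial in the dimension, how many random projections a weighted ensemble needs to produce a given covariance or a given condition number. Weighting can remove arbitrarily severe ill-conditioning caused by fewer than $k$ stiff directions. On the rotated ellipse of fixed condition number, it gives no constant-factor gain when both $k$ and $\log M$ are $o(d)$.

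Three questions remain. Our results concern the available search distributions, and turning them into running time bounds would require an analysis of the mean and the step size as well. We have not optimised the constant $c_0$, which matters when the exponent is $O(\log d)$. Finally, the lower bound holds for all weights, whereas the matching upper bound uses matrix weights computed from the target. It would be useful to know how closely one can approach it with scalar weights, or with weights learned from a small population.

## Appendix

Here we prove the lower bound in Theorem 2. We count the nonnegative eigenvalues of $RBR^T$ with the Kac–Rice formula, and bound the determinant in that formula by a coefficient of a real-rooted polynomial. To estimate the coefficient we adapt the iteration of Gurvits (2008) to roots of both signs.

For a real-rooted polynomial $q$ with positive leading coefficient, write $\ell_q=q'/q$. Above the roots of $q$, this is the sum of the reciprocal distances to the roots, so it is nonincreasing and $q$ is log-concave. A positive constant has no roots, and then $\ell_q=0$. The following barrier lemma is known (Batson et al., 2012; Marcus et al., 2022), and we include its short proof.

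**LEMMA 4:** *Let $\deg q\ge1$ and $\eta>0$. If $s$ is above the roots of $q$ and $\ell_q(s)\le1/\eta$, then $s-\eta$ is above the roots of $q'$ and $\ell_{q'}(s-\eta)\le1/\eta$.*

**PROOF:** The case of degree one is trivial. Otherwise the hypothesis puts $s-\eta$ strictly above the roots of $q$, and hence of $q'$. Above those roots, $f=1/\ell_q$ is a multiple of a harmonic mean of affine functions, so it is concave. Thus $\eta\le f(s)\le f(s-\eta)+\eta f'(s-\eta)$. The claim follows from $\ell_{q'}=(1-f')/f$. ■

**PROOF OF THE LOWER BOUND IN THEOREM 2:** Take $B$ diagonal, with entries $b_1\ge\dots\ge b_d$. If $b_m\ge0$, the row space of $R$ meets the span of the first $m$ coordinates, because $k+m>d$. The probability is then one, while $L_k(B)\ge0$. So assume $b_m<0$. Put

$$j=k-1=d-m,\qquad \nu=m-\tfrac12,\qquad \psi(s)=s\,\ell_p(s)=\sum_i\frac s{s-b_i}\quad(s>b_1).$$

The choice of a half-integer $\nu$ is what will make the estimates uniform over all spectra.

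*Step 1: Two reference points.* We have $\psi\to\infty$ as $s\downarrow b_1$, and $\psi\to d>\nu$ as $s\to\infty$. If $\psi=\nu$ has solutions, let $\alpha$ be the smallest and $\beta$ the largest.

Otherwise, the function $T(s)=s-\nu/\ell_p(s)$ is positive. It tends to $b_1$ as $s\downarrow b_1$, and to infinity as $s\to\infty$. It is below $b_1$ for $s$ near $b_1$, because the multiplicity of $b_1$ is at most $m-1<\nu$. So $T$ has a minimum value $t_0\in(0,b_1)$. Replace $B$ by $B-t_0I_d$, which still has a positive eigenvalue and does not increase the probability. For the new matrix, $\psi\ge\nu$ with equality somewhere. Let $\alpha=\beta$ be the largest point of equality.

In both cases, rescale $B$ so that $\beta=1$. We then have $0<b_1<\alpha\le1$ and

$$\psi(\alpha)=\psi(1)=\nu,\qquad\psi>\nu\ \text{ on }(1,\infty),\qquad\psi'(1)=0\ \text{ if }\alpha=1 . \tag{10}$$

It suffices to prove

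$$\Pr\{\lambda_{\max}(RBR^T)\ge0\}\gtrsim\big(p(1)\,\alpha^m/p(\alpha)\big)^{1/2}. \tag{11}$$

Indeed, the right-hand side is at least $e^{-L_k(B)}$ in the first case, and equals one in the second.

Define $y_i=1/(1-b_i)$, $z_i=\alpha/(\alpha-b_i)$, and $x_i=y_iz_i$. These numbers are positive, and $\sum_iy_i=\sum_iz_i=\nu$. Further,

$$\sum_ib_ix_i=0 . \tag{12}$$

For $\alpha<1$ this follows from $z_i-y_i=(1-\alpha)b_ix_i/\alpha$. For $\alpha=1$ it is the condition $\psi'(1)=0$.

*Step 2: Two facts about the spectrum.* By Eq. (10), $\sum_iy_i(1-y_i)=\psi'(1)\ge0$. Since $\sum_iy_i$ is a half-integer,

$$\frac12\le\sum_i\mathrm{dist}(y_i,\mathbb Z)\le2\sum_{y_i<1}y_i(1-y_i)+\sum_{y_i>1}y_i(y_i-1)\le3\sum_{y_i<1}y_i(1-y_i).$$

So some index $l$ has $y_l(1-y_l)\ge1/(6d)$. For this index,

$$-6d\le b_l<0,\qquad 1-y_l\ge\frac1{6d}. \tag{13}$$

The second fact is

$$p(s)/s^m\gtrsim p(1)\qquad\text{for all }s\ge1 . \tag{14}$$

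To prove it, first note that $b_m\ge-20d^2$. Otherwise, at $s=4d+1$ we would have

$$\psi(s)\le\frac{(m-1)s}{s-1}+\frac{ds}{s+20d^2}<m-\frac12,$$

contrary to Eq. (10). Hence $|b_i|\le20d^2$ for all $i\le m$.

By Eq. (10), $p(s)/s^\nu$ increases on $[1,\infty)$. So $p(s)/s^m\ge p(1)/\sqrt s$, which proves Eq. (14) for $s\le20d^3$. For $s\ge20d^3$, write

$$p(s)/s^m=\prod_{i\le m}(1-b_i/s)\prod_{i>m}(s-b_i).$$

The first product stays in $[1/4,e]$, and the second is nondecreasing. This extends Eq. (14) to all $s\ge1$.

*Step 3: A coefficient bound.* Let $p_i(s)=p(s)/(s-b_i)$. We claim that

$$p_i^{(r)}(0)\ge0\ \text{ for all } i\text{ and all } r\ge m-1,\qquad\frac{p_l^{(m-1)}(0)}{(m-1)!}\gtrsim p(1). \tag{15}$$

Put $\eta=1/\nu$. Let $q$ be $p$ or one of the $p_i$, so that $\ell_q(1)\le\nu$. Repeated use of Lemma 4 shows that, for $0\le r\le\deg q$,

$$q^{(r)}\text{ has no roots in }[(\nu-r)\eta,\infty),\ \text{ and }\ \ell_{q^{(r)}}\le\nu\text{ there.} \tag{16}$$

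Take $q=p_i$ and $r=m-1$, so that $(\nu-r)\eta=\eta/2$. Every root of $p_i^{(m-1)}$ is then at most $-\eta/2$. This proves the first part of Eq. (15). The distance from such a root to $0$ is at least half its distance to $\eta/2$, so we also get $p_i^{(m)}(0)\le2\nu\,p_i^{(m-1)}(0)$. By Leibniz's rule and Eq. (13),

$$p^{(m)}(0)=|b_l|\,p_l^{(m)}(0)+m\,p_l^{(m-1)}(0)\le13d^2\,p_l^{(m-1)}(0). \tag{17}$$

It remains to bound $p^{(m)}(0)$ from below. Let $s_0=\eta/2$, and for $i=0,\dots,m-1$ define

$$q_i=p^{(m-1-i)},\qquad\delta_i=1/\ell_{q_i}(s_i),\qquad s_{i+1}=s_i+\delta_i .$$

By Eq. (16) and induction, $s_i\ge(i+\frac12)\eta$ and $\delta_i\ge\eta$. In particular $s_m>1$. Log-concavity gives

$$q_i(s_{i+1})\le e\,q_i(s_i)=e\,\delta_i\,q_i'(s_i).$$

Chaining these inequalities and using the inequality between arithmetic and geometric means,

$$p(s_m)\le e^m\Big(\prod_i\delta_i\Big)p^{(m)}(\eta/2)\le(es_m/m)^m\,e^{1/2}\,p^{(m)}(0).$$

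The last step also uses Eq. (16) with $q=p$ and $r=m$. By Stirling's formula and Eq. (14), $p^{(m)}(0)/m!\gtrsim p(1)$. With Eq. (17), this proves Eq. (15).

*Step 4: Counting eigenvalues.* Write $R^T=[g,G]$ with $g\in\mathbb R^d$ and $G\in\mathbb R^{d\times j}$. Put

$$W=RBR^T,\qquad w=g^TBg,\qquad v=Bg/\|Bg\|,\qquad\Pi=I_d-vv^T .$$

Let $Z\le k$ be the number of nonnegative eigenvalues of $W$. Then

$$k\Pr\{Z\ge1\}\ge\mathrm E[Z]\ge\frac1{\gamma_j}\,\mathrm E\Big[\mathbf 1_{w\ge0}\,\|Bg\|^{-j}\,\big|\det(wI_j-G^T\Pi B\Pi G)\big|\Big]. \tag{18}$$

For $k=1$ this is immediate. For $k\ge2$, consider the tangent vector field $F(u)=Wu-(u^TWu)u$ on the unit sphere of $\mathbb R^k$. Its nondegenerate zeros are the unit eigenvectors of the simple eigenvalues of $W$. So at most $2Z$ of them satisfy $u^TWu\ge0$.

We count those with $BR^Tu\ne0$ by the Kac–Rice formula (Azaïs and Wschebor, 2009). It expresses the expected count as the integral over $u$ of the density of $F(u)$ at zero, weighted by the absolute Jacobian conditional on $F(u)=0$. Here it follows from the coarea formula on the set $\{(R,u):F(u)=0,\ BR^Tu\ne0\}$, on which the derivative of $F$ in $R$ is onto.

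By rotation invariance, it is enough to evaluate the integrand at the first coordinate vector. There $F=G^TBg$, which given $g$ has density $(2\pi)^{-j/2}\|Bg\|^{-j}$ at zero. Conditioning on $F=0$ replaces $G$ by $\Pi G$. The derivative of $F$ at a zero is $G^TBG-wI_j$. Finally, half the area of the sphere, multiplied by $(2\pi)^{-j/2}$, equals $1/\gamma_j$. This proves Eq. (18).

Now fix $g$. Let $\pi_r$ be the $r$th elementary symmetric function of the eigenvalues of $-\Pi B\Pi$. Expanding in principal minors and using the Cauchy–Binet formula,

$$\mathrm E_G\big[\det(wI_j-G^T\Pi B\Pi G)\big]=\sum_{r=0}^j\binom jr\,r!\,\pi_r\,w^{j-r}.$$

The compression of $B$ to $v^\perp$ has characteristic polynomial $p(s)\,v^T(sI_d-B)^{-1}v=\sum_iv_i^2p_i(s)$. Hence

$$\pi_r=\sum_iv_i^2\,\frac{p_i^{(d-1-r)}(0)}{(d-1-r)!}.$$

By Eq. (15), $\pi_r\ge0$ for $r\le j$, and $\pi_j\gtrsim v_l^2\,p(1)$. So when $w\ge0$, the expected absolute determinant is $\gtrsim j!\,v_l^2\,p(1)$.

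Next we use $j!\ge(j/e)^j$, Eq. (2), and the elementary inequality

$$(j/e)^{j/2}\|Bg\|^{-j}\ge\alpha^{-j/2}e^{-\|Bg\|^2/(2\alpha)} .$$

With these, Eq. (18) gives

$$\Pr\{Z\ge1\}\gtrsim p(1)\,\alpha^{-j/2}\,\mathrm E\Big[\mathbf 1_{w\ge0}\,v_l^2\,e^{-\|Bg\|^2/(2\alpha)}\Big]. \tag{19}$$

*Step 5: Change of measure.* We have

$$\frac1{x_i}=1-\Big(1+\frac1\alpha\Big)b_i+\frac{b_i^2}\alpha,\qquad\prod_ix_i=\frac{\alpha^d}{p(1)p(\alpha)} .$$

Let $\tilde{\mathrm E}$ denote expectation when $g_i=\sqrt{x_i}\,\xi_i$, with $\xi$ standard normal. The right-hand side of Eq. (19) equals

$$\big(p(1)\alpha^m/p(\alpha)\big)^{1/2}\ \tilde{\mathrm E}\Big[\mathbf 1_{w\ge0}\,v_l^2\,e^{-(1+1/\alpha)w/2}\Big].$$

The exponential is at least $1/e$ when $0\le w\le\alpha$. So Eq. (11) will follow from

$$\tilde{\mathrm E}\big[\mathbf 1_{0\le w\le\alpha}\,v_l^2\big]\gtrsim1 . \tag{20}$$

Write $f=w/\alpha=\sum_ia_i\xi_i^2$, where $a_i=b_ix_i/\alpha=y_i(z_i-1)$. These coefficients are not all zero. They sum to zero by Eq. (12), and $\sum_i|a_i|\le d^2$. A direct computation gives $\tilde{\mathrm E}[f^4]\le15\,\tilde{\mathrm E}[f^2]^2$. By Hölder's inequality, the centred variable $f$ therefore takes each sign with probability at least $1/60$.

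Let $P=\Pr\{0\le f\le1\}$. If $P<1/120$, then $\min(f_+,1)$ takes each of the values $0$ and $1$ with probability at least $1/120$. Its variance is then at least an absolute constant $c>0$. The Gaussian Poincaré inequality and Cauchy–Schwarz give

$$c\le\tilde{\mathrm E}\big[\|\nabla_\xi f\|^2\,\mathbf 1_{0\le f\le1}\big]\le4\sqrt3\,d^4\sqrt P .$$

In either case $P\gtrsim1$.

Finally, $v_l^2=c_l\xi_l^2/\sum_ic_i\xi_i^2$, where

$$c_i=b_i^2x_i/\alpha=(y_i-1)(z_i-1)\in[0,d^2].$$

Since $b_l<0$ and $\alpha\le1$, we have $z_l\le y_l<1$. So $c_l\ge1/(36d^2)$ by Eq. (13), and $v_l^2\gtrsim\xi_l^2/\|\xi\|^2$. The last ratio is below $\epsilon$ with probability $O(\sqrt{d\epsilon})$. We can thus choose $\epsilon\gtrsim1$ for which this probability is at most $P/2$. With probability at least $P/2$, both $0\le w\le\alpha$ and $v_l^2\gtrsim1$ then hold. This proves Eq. (20), and with it Theorem 2. ■
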